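# A SHORT CONVERGENCE PROOF FOR THE ENHANCED GROMOV-WASSERSTEIN BARYCENTER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Enhanced Gromov-Wasserstein Barycenter (EGWB) method clusters a graph by applying multiplicative updates to a non-convex quadratic program. Its main theorem states that every limit point of these updates is stationary. The delicate case is a limit point with zero entries, such as a hard clustering. The original argument has a gap there, and the recent general theory that covers this case rests on Łojasiewicz's inequality. We give a short elementary proof under the original parameter condition. The trapezoid rule is exact for the gradient of a quadratic, so a truncated relative entropy plus a multiple of the objective never increases along the iteration. It follows that the whole sequence converges and that its limit is stationary.

## 1 INTRODUCTION

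The Gromov-Wasserstein (GW) distance (Mémoli, 2011) compares two structured objects through a coupling of their points. When one object is a data graph and the other has $K$ isolated nodes, the coupling is a soft partition into $K$ clusters (Xu et al., 2019).

**GW clustering and its convergence** Vincent-Cuaz et al. (2022) left the cluster sizes free and gave a mirror descent solver for the resulting problem. The paper *An Enhanced Gromov-Wasserstein Barycenter Method for Graph-Based Clustering*, cited below as [EGWB], also learns the target graph and adds a concave penalty. Its Theorem 1 asserts that, for a large enough penalty, all limit points of the solver are stationary.

A multiplicative update never changes a zero entry, so it can have fixed points that are not stationary (Chen et al., 2024). A descent inequality shows only that limit points are fixed. A complete proof must also exclude these spurious fixed points. Chen & So (2026) do so for a wide class of objectives by means of subanalytic geometry.

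**Contributions** We prove Theorem 1 of [EGWB], boundary limit points included, from two short lemmas. Beyond calculus, we use only the Cauchy-Schwarz and Pinsker inequalities. The proof also gives convergence of the whole sequence, and its first lemma yields finite termination of the outer loop on hard clusterings. The contribution is the proof, since the convergence statement also follows from Chen & So (2026). The idea of tracking relative entropy to a limit point belongs to Losert & Akin (1983), and Section 3.3 explains how we shorten its use.

## 2 THE EGWB MODEL AND EXISTING ANALYSES

**Penalized GW problem** The set of transport plans is

$$\Pi=\Big\{\pi\in\mathbb R_+^{N\times K}:\ \pi\mathbf 1_K=\tfrac1N\mathbf 1_N\Big\}.$$

A plan is *hard* if each row has exactly one nonzero entry. As in the analysis of [EGWB] (its Appendix A.1 and Equation (22)), the data matrix $D\in\mathbb R^{N\times N}$ is symmetric positive semidefinite, and $D'=\mathrm{diag}(d_1,\dots,d_K)$ with all $d_j\ge0$. Inner products and norms are Frobenius unless marked otherwise. The problem is

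$$\min_{\pi\in\Pi} f(\pi),\qquad f(\pi)=\mathcal E_{D,D'}(\pi)-\lambda\|\pi\|^2,\qquad \mathcal E_{D,D'}(\pi)=\sum_{i,i',j,j'}(D_{ii'}-D'_{jj'})^2\pi_{ij}\pi_{i'j'}. \tag{1}$$

A plan $p$ is *stationary* if $\langle\nabla f(p),q-p\rangle\ge0$ for all $q\in\Pi$.

**Successive upper-bound minimization** The solver moves from $\pi$ to a minimizer over $q\in\Pi$ of

$$u(q,\pi)=f(\pi)+\langle\nabla f(\pi),q-\pi\rangle+\varepsilon D_{\rm KL}(q\|\pi),\qquad D_{\rm KL}(q\|\pi)=\sum_{q_{ij}>0}q_{ij}\ln\frac{q_{ij}}{\pi_{ij}}.$$

The analysis in [EGWB] follows the scheme of Razaviyayn et al. (2013). It requires $u(\cdot,p)$ and $f$ to have equal directional derivatives at a limit point $p$, which is Lemma 2 of [EGWB]. For $\varepsilon>0$, however, $u(\cdot,p)$ is infinite in every direction that enlarges the support of $p$. That lemma therefore fails on the boundary (Section 4.1).

**Łojasiewicz arguments** Chen & So (2026, Theorem 1 and Proposition 3) treat entropic mirror descent for relatively smooth subanalytic objectives under linear constraints. They prove scaled decrease and error estimates and combine them with a scaled Kurdyka-Łojasiewicz inequality. For a wiretap objective, Salek & Hayashi (2026, Theorem 2.4) pass to square-root coordinates and apply Łojasiewicz's inequality on a sphere. In both works, that inequality is what forces convergence.

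## 3 AN ELEMENTARY CONVERGENCE ANALYSIS

### 3.1 A MONOTONE QUANTITY

**Motivations** Let $p$ be a limit point. One update can increase $D_{\rm KL}(p\|\pi)$ for two reasons: the step is discrete, and $\pi$ may carry mass where $p$ vanishes. Near $p$, both effects are bounded by a multiple of the decrease of $f$ in the same step.

**Truncated relative entropy** Away from $p$, no estimate is needed once the entropy is capped at a small level $\delta$. We show that, for a large constant $M$,

$$\min\{D_{\rm KL}(p\|\pi^\tau),\delta\}+M\big(f(\pi^\tau)-f(p)\big) \tag{2}$$

is non-increasing along the iterates $\pi^\tau$. It tends to zero along a subsequence, and hence along the whole sequence.

### 3.2 ALGORITHM AND THEOREMS

**Updating $\pi$** For $\varepsilon>0$, minimizing $u(\cdot,\pi)$ gives the following iteration.

---

**Algorithm 1** (from [EGWB]). Starting from $\pi^0\in\Pi$, set $\pi^{\tau+1}=(\pi^\tau)^+$, where

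$$\pi^+_{ij}=\frac{\pi_{ij}\exp(-\nabla f(\pi)_{ij}/\varepsilon)}{N\sum_k\pi_{ik}\exp(-\nabla f(\pi)_{ik}/\varepsilon)}. \tag{3}$$

---

The original pseudocode evaluates $\ln\pi^0$, so its initial plan has positive entries. Formula (3) makes sense on all of $\Pi$. For $\varepsilon=0$, the next iterate is any minimizer of $\langle\nabla f(\pi^\tau),\cdot\rangle$ over $\Pi$.

**Theorem 1 (Convergence for Algorithm 1)** *Suppose that*

$$\lambda\ge N\max(D')^2-\frac{\varepsilon N}{4}. \tag{4}$$

*If $\varepsilon>0$, the sequence $\{\pi^\tau\}$ converges, and its limit is a stationary point of (1) whenever $\pi^0$ has positive entries. If $\varepsilon=0$, every limit point is stationary.*

**Updating $D'$** The outer loop takes $D'(t)$ to minimize $\mathcal E_{D,D'}(\pi(t))$ over nonnegative diagonal matrices. We keep this constraint for empty clusters too, where Equation (10) of [EGWB] inserts a negative placeholder. The loop then runs Algorithm 1 from $\pi^0=\pi(t)$ with the resulting objective $f_t$, and calls the limit $\pi(t+1)$. The penalty $\lambda$ may depend on $t$. When $\varepsilon=0$, a hard minimizer is chosen at each inner step.

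**Theorem 2 (Cumulative error and finite termination)** *Suppose that (4) holds strictly at every outer step. Then each inner run converges, and*

$$\big(\lambda-N\max(D'(t))^2+\varepsilon N\big)\sum_{\tau\ge0}\|\pi^{\tau+1}-\pi^\tau\|^2\le f_t(\pi(t))-f_t(\pi(t+1)). \tag{5}$$

*When $\pi(t)$ and $\pi(t+1)$ are hard, the right side equals $\mathcal E_{D,D'(t)}(\pi(t))-\mathcal E_{D,D'(t)}(\pi(t+1))$. If $\pi(t)$ is hard for all large $t$, as is always the case for $\varepsilon=0$, then the inner runs are constant for all large $t$. In particular, $\pi(t)$ is then eventually constant.*

This is the companion Theorem 3 of [EGWB] in the form that its proof addresses. That proof allows a constant factor and takes the outer iterates to be hard. Without these qualifications the bound in terms of $\mathcal E$ is false (Section 4.2).

**Highlights** The proofs are given in full in Appendix A. They need neither isolated stationary points nor strict complementarity, and they treat interior and boundary limits together. The same argument allows any constant below $1$ in place of the $1/4$ in (4).

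### 3.3 CONNECTIONS WITH OTHER METHODS

**Relative entropy methods** These are the closest in spirit. Losert & Akin (1983) proved convergence for the selection equation of population genetics in discrete and continuous time. Panageas & Piliouras (2016, Theorem 4.1) adapted their argument to continuous-time replicator dynamics on a product of simplices. The entropy centered at a limit point, and the use of the symmetry of a quadratic form to control it, come from these works. Their dynamics differ from (3), and our argument saves two steps over the latter proof.

- That proof sorts the coordinates by sign, adds the mass of the decaying ones to the entropy, and estimates how this mass evolves. We add $f$ itself, whose decrease is already known. This also absorbs the discretization error.
- That proof traps the orbit in a neighborhood of the limit point. Truncation makes (2) monotone from the first step, so no trapping argument is needed.

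**Optimization methods** Our descent lemma is of a standard kind (Bauschke et al., 2017), and the curvature estimate (6) is the computation made in [EGWB]. The passage from convergence to stationarity is also known (Chen & So, 2026, Proposition 2; Salek & Hayashi, 2026, Theorem 2.4). We prove all three below. The few lines of Lemma 2 replace the scaled geometry, the relative error estimate and Łojasiewicz's inequality. Those tools reach far more objectives than our argument, which uses that $f$ is quadratic.

## 4 EXAMPLES

The following exact computations, all with $K=2$, show why the conventions above are needed. The proofs do not depend on them.

### 4.1 THE INNER LOOP

**Zero entries** Take $D=0$, $D'=I$, $\lambda=0$ and $\varepsilon=4$, so that (4) holds. Then $f=\nu_1^2+\nu_2^2$, where $\nu_j$ is the sum of column $j$. Let $p$ put every node in cluster 1, and let $q$ put every node in cluster 2. The plan $p$ is fixed by (3) and minimizes $u(\cdot,p)$, which is infinite elsewhere. Yet $\langle\nabla f(p),q-p\rangle=-2$. This contradicts Lemma 2 of [EGWB] and shows that positivity of $\pi^0$ cannot be dropped.

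**Semidefiniteness** Keep these parameters, but take $N=1$ and $D=\frac12-4\ln3<0$. One update multiplies $\pi_{11}/\pi_{12}$ by $3^{-4(\pi_{11}-\pi_{12})}$. It therefore swaps $(\frac34,\frac14)$ and $(\frac14,\frac34)$, while the only stationary point is $(\frac12,\frac12)$. The standing assumption on $D$ cannot be dropped either.

### 4.2 THE OUTER LOOP

**Soft plans** Take $N=1$, $D=0$, $\lambda=\varepsilon=1$ and $\pi(0)=(\frac34,\frac14)$. Then $D'(0)=0$ and $\mathcal E_{D,D'(0)}$ vanishes identically, but the first update multiplies $\pi_{11}/\pi_{12}$ by $e$. For soft plans, the change in $\mathcal E$ thus cannot bound the cumulative error.

**Scaling** Replacing $(D,D',\lambda,\varepsilon)$ by $(sD,sD',s^2\lambda,s^2\varepsilon)$ with $s>0$ preserves the iterates and multiplies $\mathcal E$ and $f$ by $s^2$. A factor such as the one in (5) is therefore necessary.

## 5 CONCLUSION AND FUTURE WORK

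The main theorem of [EGWB] follows from a descent inequality and the trapezoid rule. Together they produce one monotone quantity, which gives convergence of the iterates and then stationarity, including on the boundary. The argument provides no rate. It also does not address convergence of the outer loop when $\varepsilon>0$ and the plans remain soft.

## REFERENCES

[EGWB] *An Enhanced Gromov-Wasserstein Barycenter Method for Graph-Based Clustering.* Manuscript.

H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42(2), 2017.

H. Chen, J. Li, and A. M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073, 2024.

H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

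V. Losert and E. Akin. Dynamics of games and genes: discrete versus continuous time. *Journal of Mathematical Biology*, 17(2):241–251, 1983.

F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics*, 11, 2011.

I. Panageas and G. Piliouras. Average case performance of replicator dynamics in potential games via computing regions of attraction. *ACM EC*, 2016. arXiv:1403.3885.

M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23(2), 2013.

F. Salek and M. Hayashi. Relative-entropy geometry and convergence in nonconvex wiretap optimization. arXiv:2610.18785, 2026.

C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, and N. Courty. Semi-relaxed Gromov-Wasserstein divergence with applications on graphs. *ICLR*, 2022. arXiv:2110.02753.

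H. Xu, D. Luo, and L. Carin. Scalable Gromov-Wasserstein learning for graph partitioning and matching. *NeurIPS*, 2019.

# A APPENDIX

## A.1 MATHEMATICAL PRELIMINARIES

**Relative entropy** Plans are probability vectors, so Pinsker's inequality applies: $D_{\rm KL}(p\|\pi)\ge\frac12\big(\sum_{ij}|p_{ij}-\pi_{ij}|\big)^2$. Conversely, $D_{\rm KL}(p\|\pi)\to0$ as $\pi\to p$, since only entries with $p_{ij}>0$ occur in the sum.

**Curvature** Put $L=N\max(D')^2-\lambda$, so that (4) reads $L\le\varepsilon N/4$. If $T$ has zero row sums, the terms containing $D_{ii'}^2$ in $\mathcal E_{D,D'}(T)$ sum to zero. Since $f$ is a quadratic form,

$$f(\pi+T)-f(\pi)-\langle\nabla f(\pi),T\rangle=\sum_jd_j^2\Big(\sum_iT_{ij}\Big)^2-2\sum_jd_j\,T_{:,j}^\top DT_{:,j}-\lambda\|T\|^2\le L\|T\|^2. \tag{6}$$

The inequality uses Cauchy-Schwarz, $d_j\ge0$ and $D\succeq0$.

**Growth rates** For $\varepsilon>0$, write (3) as $\pi^+_{ij}=\pi_{ij}e^{h_{ij}(\pi)}$, where

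$$h_{ij}(\pi)=-\frac{\nabla f(\pi)_{ij}}{\varepsilon}-\ln\Big(N\sum_k\pi_{ik}e^{-\nabla f(\pi)_{ik}/\varepsilon}\Big).$$

The map $h$ is continuous on all of $\Pi$, including the boundary. Its second term is constant along each row, so

$$\langle\nabla f(\pi),T\rangle=-\varepsilon\langle h(\pi),T\rangle\qquad\text{whenever $T$ has zero row sums.} \tag{7}$$

We measure the size of a step by the continuous function

$$J(\pi)=\langle h(\pi),\pi^+-\pi\rangle=\sum_{ij}\pi_{ij}\,\varphi(h_{ij}(\pi)),\qquad\varphi(s)=s(e^s-1).$$

Since $\varphi(s)>0$ for $s\ne0$, we have $J\ge0$, and $J(p)=0$ implies $\langle h(p),p\rangle=0$.

## A.2 PROOFS OF THEOREMS

Both lemmas concern the case $\varepsilon>0$.

**Lemma 1** *For every $\pi\in\Pi$ we have $J(\pi)\ge N\|\pi^+-\pi\|^2$ and, under (4),*

$$f(\pi)-f(\pi^+)\ \ge\ \varepsilon J(\pi)-L\|\pi^+-\pi\|^2\ \ge\ \tfrac{3\varepsilon}4J(\pi).$$

**Proof** The plans $\pi$ and $\pi^+$ have the same support, and $J(\pi)$ is the sum over this support of $(\ln\pi^+_{ij}-\ln\pi_{ij})(\pi^+_{ij}-\pi_{ij})$. The logarithm has slope at least $N$ on $(0,1/N]$, which gives the first claim. For the second, apply (6) and (7) with $T=\pi^+-\pi$, and then use $L\le\varepsilon N/4$. ∎

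**Lemma 2** *Let $p\in\Pi$ satisfy $J(p)=0$. There are $\delta,C>0$ such that $H(\pi)=\min\{D_{\rm KL}(p\|\pi),\delta\}$ satisfies*

$$H(\pi^+)\le H(\pi)+(1+C)J(\pi)\qquad\text{for all $\pi\in\Pi$ with } f(\pi)\ge f(p).$$

**Proof** Choose $C$ and $\delta$ so that $D_{\rm KL}(p\|\pi)<\delta$ implies

$$|h_{ij}(p)|\le C\,\varphi(h_{ij}(\pi))\qquad\text{for all } i,j. \tag{8}$$

This is possible by Pinsker's inequality: for each entry, either the left side is zero or $\varphi(h_{ij}(\pi))$ has a positive limit as $\pi\to p$.

If $H(\pi)=\delta$ there is nothing to prove, so assume $D_{\rm KL}(p\|\pi)<\delta$. Because $f$ is quadratic, the trapezoid rule and (7) give

$$0\le f(\pi)-f(p)=\tfrac12\langle\nabla f(\pi)+\nabla f(p),\pi-p\rangle=\tfrac\varepsilon2\langle h(\pi)+h(p),p-\pi\rangle.$$

Combining this with $\langle h(p),p\rangle=0$, we obtain

$$H(\pi^+)-H(\pi)\le D_{\rm KL}(p\|\pi^+)-D_{\rm KL}(p\|\pi)=-\langle h(\pi),p\rangle\le-\langle h(\pi),\pi\rangle-\langle h(p),\pi\rangle.$$

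Finally, $-\langle h(\pi),\pi\rangle=J(\pi)-D_{\rm KL}(\pi^+\|\pi)\le J(\pi)$, and $-\langle h(p),\pi\rangle\le CJ(\pi)$ by (8). ∎

**Proof of Theorem 1** Let $p$ be a limit point of $\{\pi^\tau\}$. One exists because $\Pi$ is compact.

Suppose $\varepsilon>0$. By Lemma 1, $f(\pi^\tau)$ decreases to $f(p)$ and $J(\pi^\tau)\to0$. Hence $J(p)=0$. By Lemmas 1 and 2, the sequence

$$H(\pi^\tau)+\frac{4(1+C)}{3\varepsilon}\big(f(\pi^\tau)-f(p)\big)$$

is non-increasing. It tends to zero along a subsequence on which $\pi^\tau\to p$, so it tends to zero. Both summands are nonnegative, so $H(\pi^\tau)\to0$, and thus $\pi^\tau\to p$.

Now let $\pi^0$ be positive, so that every $\pi^\tau$ is positive. If some $h_{ij}(p)>0$, then $\pi^\tau_{ij}$ is eventually multiplied by at least $e^{h_{ij}(p)/2}>1$ at every step. This contradicts $\pi^\tau_{ij}\le1/N$. Hence $h(p)\le0$ entrywise, and by (7), for every $q\in\Pi$,

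$$\langle\nabla f(p),q-p\rangle=-\varepsilon\langle h(p),q-p\rangle=-\varepsilon\langle h(p),q\rangle\ge0.$$

Suppose instead $\varepsilon=0$. Then $L\le0$, so (6) and the choice of $\pi^{\tau+1}$ give

$$f(\pi^{\tau+1})-f(\pi^\tau)\le\langle\nabla f(\pi^\tau),q-\pi^\tau\rangle\qquad\text{for all } q\in\Pi.$$

Taking $q=\pi^\tau$ shows that the bounded sequence $f(\pi^\tau)$ is non-increasing, so the left side tends to zero. For fixed $q$, passing to a subsequence with $\pi^\tau\to p$ gives $\langle\nabla f(p),q-p\rangle\ge0$. ∎

**Proof of Theorem 2** In each inner run, $\varepsilon N-L>0$ and

$$f_t(\pi^\tau)-f_t(\pi^{\tau+1})\ge(\varepsilon N-L)\|\pi^{\tau+1}-\pi^\tau\|^2. \tag{9}$$

For $\varepsilon>0$ this follows from Lemma 1, and the run converges by Theorem 1. For $\varepsilon=0$ it follows from (6), since $\langle\nabla f_t(\pi^\tau),\pi^{\tau+1}-\pi^\tau\rangle\le0$. In that case every move strictly lowers $f_t$ and there are finitely many hard plans, so the run is eventually constant at a hard plan.

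Summing (9) gives (5). Every hard plan has $\|\pi\|^2=1/N$, so the penalty cancels when both endpoints are hard.

Let $\Phi(\pi)=\min_{D'}\mathcal E_{D,D'}(\pi)$, where $D'$ ranges over nonnegative diagonal matrices. Once the outer iterates are hard, (5) gives

$$\Phi(\pi(t+1))\le\mathcal E_{D,D'(t)}(\pi(t+1))\le\mathcal E_{D,D'(t)}(\pi(t))=\Phi(\pi(t)),$$

and the second inequality is strict unless the inner run is constant. Since $\Phi$ takes finitely many values on hard plans, only finitely many inner runs are non-constant. ∎
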